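# AN AUGMENTED LAGRANGIAN DIRECT SEARCH ALGORITHM FOR LOWER-$C^1$ AND WEAKLY CONVEX PROBLEMS WITH GENERAL CONSTRAINTS AND SIMPLE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Torczon proved that the limit points of an augmented Lagrangian pattern search method are Karush–Kuhn–Tucker (KKT) points when the problem functions are $C^2$ and the constraint Jacobian satisfies a rank condition. We modify their algorithm so that both hypotheses can be weakened, and we bound its cost. The objective and the inequality constraints may be nonsmooth lower-$C^1$ functions, and the equality constraints need only be $C^1$. If the subproblems have compact level sets, then every feasible limit point at which a local error bound holds is a KKT point, and every infeasible limit point is stationary for the constraint violation. Suppose further that the functions are weakly convex, the equality constraints have Lipschitz gradients, the iterates are bounded, and the constraints satisfy a uniform regularity condition. Then $O(n^9\epsilon^{-2})$ evaluations suffice to come within $\epsilon$ of an $\epsilon$-KKT point. This is the power of $\epsilon$ known for direct search on smooth unconstrained problems. The method is deterministic, builds no model, and needs no Lipschitz or regularity constants. Its pattern is fitted to a local level set of the augmented Lagrangian and is carried from one iterate to the next.

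**Key words.** augmented Lagrangian, direct search, error bound, evaluation complexity, nonsmooth optimization, weak convexity

## 1. Introduction

We study direct search methods for the problem

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & c_i(x)=0,\quad i\in\mathcal E,\\
& c_i(x)\le 0,\quad i\in\mathcal I,\\
& \ell\le x\le u,
\end{array}\tag{1.1}
$$

where $x\in\mathbb R^n$, the sets $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$, and $-\infty\le \ell_j<u_j\le+\infty$. We write $B=\{x\mid \ell\le x\le u\}$. An *evaluation* returns the exact values of $f$ and $c=(c_1,\dots,c_m)$ at one point of $B$. No other information about these functions is available.

Our starting point is the method of Lewis and Torczon [21], which applies pattern search to the subproblems of the augmented Lagrangian method of Conn, Gould, and Toint [9]. Its convergence theorem [21, Theorem 5.2] assumes two continuous derivatives and a rank condition, and it does not bound the number of evaluations. Two features of a fixed pattern stand in the way of going further. It can miss every descent direction at a kink. It also forces very short steps in the narrow valley created by the penalty term.

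We address both difficulties by letting the pattern take the shape of a local level set of the augmented Lagrangian. We prove two results for the resulting algorithm.

1. **Convergence (Theorem 5.4).** Let $f$ and the inequality constraints be lower-$C^1$, let the equality constraints be $C^1$, and let the subproblems have compact level sets. Then every feasible limit point that satisfies a local error bound is a KKT point, and the associated multiplier estimates are bounded. Under the hypotheses of [21] we recover all four conclusions of its Theorem 5.2, with a rescaled tolerance.

2. **Cost (Theorem 6.1).** Suppose also that the functions are weakly convex, the equality constraints have Lipschitz gradients, the iterates are bounded, and the regularity inequality (5.7) holds uniformly. Then an iterate within $\epsilon$ of an $\epsilon$-KKT point is found in $O(n^9\epsilon^{-2})$ evaluations.

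The main new step is Lemma 3.2. After a sufficient decrease, the new local level set lies in a twofold dilation of the old one. A pattern that fitted the old set can therefore be repaired at an amortized cost that depends only on $n$, however narrow the valley is. This is why no factor $\log(1/\epsilon)$ appears.

The convergence theory of [21] has been extended several times. Kolda, Lewis, and Torczon [20] kept general linear constraints in the subproblems. Diniz-Ehrhardt, Martínez, and Pedroso [13] replaced the rank condition by constant positive linear dependence (CPLD), again for smooth functions. The penalty method of Liuzzi, Lucidi, and Sciandrone [24] and the penalty-barrier method of Brilli, Custódio, Liuzzi, and Silva [7] treat $C^1$ functions under an extended Mangasarian–Fromovitz condition. For smooth constraints, both of these qualifications imply a local error bound at a feasible point [4].

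When derivatives are available, Andreani, Haeser, Prado, and Secchin [3] showed that the error bound is the qualification that keeps the multiplier estimates of a safeguarded augmented Lagrangian method bounded. They also related it to a Polyak–Łojasiewicz inequality for the constraint violation. Our treatment of the multipliers is a nonsmooth version of their idea.

For nonsmooth problems, mesh adaptive direct search [6] and the linesearch method of Fasano, Liuzzi, Lucidi, and Rinaldi [15] allow arbitrary Lipschitz functions, a larger class than ours. Their guarantees are asymptotic and rely on dense sets of directions. The recent method of Audet et al. [5] admits equality constraints, but its stationarity result is for inequalities.

As for cost, direct search needs $O(\epsilon^{-2})$ evaluations on smooth problems with no constraints [29] or with linear constraints [17]. For smooth nonconvex constraints, the randomized zeroth-order augmented Lagrangian method of Li, Chen, Liu, Lu, and Xu [23] needs $\tilde O(n\epsilon^{-3})$ evaluations under a uniform regularity condition. Model-based methods attain $O(\epsilon^{-2})$ for a known convex function of a smooth map [11, 16], a class that includes exact penalty functions. Their dependence on $n$ is much better than ours, but the functions they evaluate must be smooth.

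For nonsmooth weakly convex problems with inequality constraints, subgradient methods need $\tilde O(\epsilon^{-4})$ calls [25]. Li and Pan [22] showed that deterministic dimension-free methods cannot improve that exponent, even without constraints. Some dependence on $n$ in our bound is thus unavoidable. Davis, Drusvyatskiy, Lee, Padmanabhan, and Ye [12] made a similar trade for unconstrained weakly convex problems, using subgradients and cutting planes, and their bound has a logarithmic factor. A function-value method for the unconstrained problem in fixed dimension, aimed at the dependence on the initial gap, appears in [30].

Our geometric tools are classical. Shallow ellipsoid cuts, their use for rounding convex sets, and their construction from a flat cone of sample points go back to Nemirovski and Yudin [26] and to Grötschel, Lovász, and Schrijver [18]; see also Protasov [27]. Reusing a rounding along a slowly changing sequence is familiar from randomized convex optimization [19].

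We know of no earlier $O(\epsilon^{-2})$ bound for direct search with general nonlinear equality and inequality constraints. Nor do we know of such a bound, polynomial in $n$, for any method that uses only the values of nonsmooth weakly convex objective and constraint functions.

## 2. The augmented Lagrangian method of Lewis and Torczon

We write $\|\cdot\|$ for the Euclidean norm. Let $Y=\{\nu\in\mathbb R^m\mid \nu_i\ge0,\ i\in\mathcal I\}$, and let $a_+$ be the projection of $a\in\mathbb R^m$ onto $Y$. Thus $c(x)_+$ is the vector of constraint violations. For $\lambda\in Y$ and $\mu>0$, the first-order multiplier estimate and the augmented Lagrangian are

$$
\bar\lambda(x)=(\lambda+c(x)/\mu)_+,\qquad
\Phi(x)=f(x)+\frac\mu2\left(\|\bar\lambda(x)\|^2-\|\lambda\|^2\right).\tag{2.1}
$$

When $\mathcal I=\emptyset$, these are the functions of [9, 21] with unit scaling. We also define

$$
w(x)=1+\|\bar\lambda(x)\|_1,\qquad V(x)=\mu\|\bar\lambda(x)-\lambda\|.
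$$

The $i$th component of $\mu(\bar\lambda(x)-\lambda)$ is $c_i(x)$ for $i\in\mathcal E$ and $\max(c_i(x),-\mu\lambda_i)$ for $i\in\mathcal I$. Hence

$$
\|c(x)_+\|\le V(x),\qquad |c_i(x)|\le V(x)\ \text{ whenever }\bar\lambda_i(x)\ne0.\tag{2.2}
$$

The projection is nonexpansive in each component, so

$$
|\bar\lambda_i(x)-(c(x)_+)_i/\mu|\le|\lambda_i|.\tag{2.3}
$$

In [21], $\Phi$ is minimized over $B$ by pattern search until the step length falls below a tolerance, after which $\lambda$ or $\mu$ is updated. The analysis takes $\mathcal I=\emptyset$ and assumes $C^2$ functions, bounded iterates, and compact level sets for the subproblems. It also imposes a rank condition at a limit point $x^*$, which implies the following.

**RC.** *The columns of the Jacobian of $c$ at $x^*$ indexed by $J=\{j\mid \ell_j<x_j^*<u_j\}$ have rank $m$.*

The theorem then asserts that $x^*$ is feasible, that it is a KKT point whose multiplier is the limit of the estimates, that two error estimates hold, and that the gradients of $\Phi$ converge to the gradient of the Lagrangian.

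Smoothness cannot simply be dropped from that theorem. Take $f(x)=2|x_1-x_2|-x_1-x_2$ on $[-1,1]^2$, with no other constraints. Coordinate search started at the origin never moves, although the only KKT point is $(1,1)$. We therefore begin by changing the inner method.

## 3. Bound constrained direct search with a fitted pattern

In this section we minimize a continuous function $F$ over $B$. For $x\in B$ and $\Delta>0$, define the local box, the local level set, and the available decrease by

$$
\begin{aligned}
T(x,\Delta)&=\{y\in B\mid \|y-x\|_\infty\le\Delta\},\\
S(x,\Delta)&=\{y\in T(x,\Delta)\mid F(y)\le F(x)\},\\
D(x,\Delta)&=F(x)-\min_{T(x,\Delta)}F.
\end{aligned}
$$

The radius $\Delta$ used by the method always satisfies $\Delta\le\min(1,\min_j(u_j-\ell_j))$. The box $T=T(x,\Delta)$ then has volume at least $\Delta^n$ and diameter at most $2\sqrt n\Delta$.

We call $F$ *$\eta$-convex at $(x,\Delta)$* if it is Lipschitz on $T$ with constant $\eta/\Delta$ and if, for each $y\in T(x,2\Delta)$, there is a vector $g$ such that

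$$
F(y')\ge F(y)+g^T(y'-y)-\eta\|y'-y\|\qquad\text{for all }y'\in T(x,2\Delta).\tag{3.1}
$$

If $y=\sum t_iy_i$ is a convex combination of points of $T(x,2\Delta)$, averaging (3.1) gives

$$
F(y)\le\sum t_iF(y_i)+\eta\sum t_i\|y_i-y\|.\tag{3.2}
$$

The quantities $\eta$ and $g$ occur only in the analysis.

### 3.1. The pattern and its update

A *pattern* is a pair $(z,M)$ with $z\in\mathbb R^n$ and $M$ a nonsingular matrix. Its *vertices* are the $2n$ points $z\pm Me_i$, where $e_i$ is the $i$th coordinate vector. Its inner and outer ellipsoids are

$$
U(z,M)=\{z+Ms\mid\|s\|\le1\},\qquad E(z,M)=\{z+Ms\mid\|s\|\le4n\}.
$$

The coordinate pattern $(x,\Delta I)$ satisfies $T\subset E(x,\Delta I)$.

Put $\beta=1/(2n)$ and $\gamma=1/(4n^{3/2})$. A *cut* first selects a unit vector $a$ in one of two ways.

**Face cut.** If $U(z,M)\not\subset T$, choose an inequality $d^Ty\le d_0$ defining $T$ for which $d^Tz+\|M^Td\|>d_0$. Set $a=M^Td/\|M^Td\|$.

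**Poll cut.** If $U(z,M)\subset T$, write $\hat F(s)=F(z+Ms)$. Let $p$ be a vector among $\pm e_1,\dots,\pm e_n$ with the largest value of $\hat F$. While $\|p\|>1/(2\sqrt n)$, poll the points

$$
(1-\gamma^2)p\pm\gamma\|p\|\left(I-\frac{pp^T}{\|p\|^2}\right)e_i,\qquad i=1,\dots,n.\tag{3.3}
$$

If one of them has a strictly larger value than $p$, let it replace $p$. Otherwise leave the loop. Finally set $a=p/\|p\|$, and call $z+Mp$ the *apex*.

In both cases the new pattern is

$$
z'=z-\frac{1-\beta}{1+\beta}Ma,\qquad
M'=\sqrt{1+\tfrac54\beta^2}\;M\left(I-\left(1-\frac1{\sqrt{1+\beta}}\right)aa^T\right).
$$

A poll cut thus looks for a bad point and moves the pattern away from it.

**LEMMA 3.1.** *A cut uses $O(n^4\log(2n))$ evaluations, all in $T$, and*

$$
\operatorname{vol}E(z',M')\le e^{-1/(32n)}\operatorname{vol}E(z,M).\tag{3.4}
$$

*Suppose that $F$ is $\eta$-convex at $(x,\Delta)$ and that $y\in T$ belongs to $E(z,M)$ but not to $E(z',M')$. Then the cut is a poll cut, and its apex satisfies*

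$$
F(z+Mp)\le F(y)+22n^2\Delta\eta.\tag{3.5}
$$

*Proof.* Each point in (3.3) has squared norm at most $(1-\gamma^2+\gamma^4)\|p\|^2\le(1-\gamma^2/2)\|p\|^2$. All evaluations are therefore in $U(z,M)\subset T$, and there are at most $\lceil32n^3\log(4n)\rceil$ polls of $2n$ points each.

The logarithm of the volume ratio is

$$
\frac n2\log\left(1+\tfrac54\beta^2\right)-\frac12\log(1+\beta)
\le\frac{5\beta}{16}-\frac\beta2+\frac{\beta^2}4\le-\frac\beta{16},
$$

which proves (3.4).

We next show that $z+Ms\in E(z',M')$ whenever $\|s\|\le4n$ and $a^Ts\le2$. Write $s/(4n)=ta+q$ with $q\perp a$. Then $-1\le t\le\beta$, so

$$
\|q\|^2+t^2-1+\beta(t+1)(t-\beta)\le0.
$$

With $t_0=\beta(1-\beta)/(2(1+\beta))$, completing the square gives

$$
\|q\|^2+(1+\beta)(t+t_0)^2\le1+\tfrac54\beta^2.
$$

Since $z'=z-4nt_0Ma$, this says that $\|(M')^{-1}(z+Ms-z')\|\le4n$.

The point $y$ in the statement therefore has the form $z+Ms$ with $\|s\|\le4n$ and $a^Ts>2$. In a face cut, every point $z+Ms$ of $T$ has $a^Ts\le(d_0-d^Tz)/\|M^Td\|<1$. So the cut is a poll cut.

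Let $g$ satisfy (3.1) at the apex, and put $v=M^Tg$ and $\tau=\sqrt n\Delta\eta$. The inclusion $U(z,M)\subset T$ gives $\|M\|\le\sqrt n\Delta$. Hence

$$
\hat F(s')\ge\hat F(p)+v^T(s'-p)-\tau\|s'-p\|\qquad\text{for }\|s'\|\le1.\tag{3.6}
$$

Because $\hat F(p)\ge\hat F(\pm e_i)$ for all $i$, it follows that $\|v\|_\infty\le v^Tp+2\tau$.

Consider first the case in which $v^Tp\le0$ or $\|p\|\le1/(2\sqrt n)$. Then $v^Tp\le\|v\|_\infty/2$, so $\|v\|_\infty\le4\tau$ and

$$
v^T(s-p)\ge-4\sqrt n\,\tau(4n+1)\ge-20n^{3/2}\tau.
$$

In the remaining case $\alpha=v^Ta$ is positive and the last poll found no larger value. Put $v_\perp=v-\alpha a$. Each point of (3.3) is within $2\gamma\|p\|$ of $p$, so (3.6) gives $|(v_\perp)_i|\le\gamma\alpha+2\tau$ for all $i$. Thus $\|v_\perp\|\le\alpha/(4n)+2\sqrt n\,\tau$, and

$$
v^T(s-p)=\alpha(a^Ts-\|p\|)+v_\perp^Ts\ge\alpha-4n\|v_\perp\|\ge-8n^{3/2}\tau.
$$

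In either case, (3.1) yields

$$
F(y)\ge\hat F(p)+v^T(s-p)-2\tau\ge\hat F(p)-22n^{3/2}\tau,
$$

which is (3.5). □

### 3.2. The exploratory moves

Given a threshold $\delta>0$, we say that a pattern *fits* if $U(z,M)\subset T$ and $F\le F(x)+\delta$ at all its vertices. An *exploration* from $x$, with radius $\Delta$ and a given initial pattern, has two parts.

1. *Fitting.* Make cuts until the pattern fits or its outer ellipsoid has volume less than $\Delta^{2n}$. Save the resulting pattern as $(\hat z,\hat M)$.
2. *Searching.* Starting from $(\hat z,\hat M)$, make $n_c=1+\lfloor32n^2\log(8n^{3/2})\rfloor$ more cuts.

The exploration returns the saved pattern and a point $x^+$ of least value among $x$ and all the points evaluated. It is finite by (3.4).

**LEMMA 3.2.** *Suppose that $F$ is $\eta$-convex at $(x,\Delta)$ and that the initial outer ellipsoid contains $S(x,\Delta)$.*

(i) *The available decrease satisfies*

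$$
D(x,\Delta)\le2\,(F(x)-F(x^+))+\delta+48n^2\Delta\eta.
$$

(ii) *If $48n^2\Delta\eta\le\delta$ and $F(x^+)<F(x)-\delta$, then $S(x^+,\Delta)\subset E(2\hat z-x,\,2\hat M)$.*

*Proof.* (i) Let $y\in T$ lie outside the last outer ellipsoid of the exploration. Either $y$ is outside the initial one, in which case $F(y)>F(x)$, or $y$ is removed by some cut. By Lemma 3.1, in both cases

$$
F(x^+)\le F(y)+22n^2\Delta\eta.\tag{3.7}
$$

Let $y^*$ minimize $F$ over $T$, and write $D=D(x,\Delta)$.

Suppose that $(\hat z,\hat M)$ fits. Let $Q$ be the convex hull of its vertices, and put $Z=(y^*+Q)/2\subset T$. The set $Q$ contains $\hat z+\hat Ms$ whenever $\|s\|\le1/\sqrt n$, so

$$
\operatorname{vol}Z\ge(8n^{3/2})^{-n}\operatorname{vol}E(\hat z,\hat M).
$$

By (3.4) and the choice of $n_c$, the last ellipsoid has smaller volume than $Z$. Hence (3.7) holds for some $y\in Z$. By (3.2), this point satisfies

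$$
F(y)\le F(x)-D/2+\delta/2+2\sqrt n\Delta\eta.
$$

Combining the two inequalities proves (i) in this case.

If the saved pattern does not fit, the last ellipsoid has volume less than $\Delta^{2n}$. The set $Z=y^*+\Delta(T-y^*)\subset T$ has volume at least $\Delta^{2n}$, and the Lipschitz bound gives $F\le F(y^*)+2\sqrt n\Delta\eta$ on $Z$. Now (3.7) yields $D\le F(x)-F(x^+)+24n^2\Delta\eta$, which implies (i).

(ii) A poll cut made during fitting has an apex of value greater than $F(x)+\delta$. By Lemma 3.1, no fitting cut removes a point of $S(x,\Delta)$. Thus $S(x,\Delta)\subset E(\hat z,\hat M)$.

Let $y\in S(x^+,\Delta)$. Then $y\in T(x,2\Delta)$ and $F(y)<F(x)-\delta$. The midpoint $\bar y=(x+y)/2$ lies in $T$, and (3.2) gives

$$
F(\bar y)\le F(x)-\delta/2+\sqrt n\Delta\eta\le F(x).
$$

Therefore $\bar y\in E(\hat z,\hat M)$, and $y=2\bar y-x\in E(2\hat z-x,2\hat M)$. □

### 3.3. The bound constrained method and its cost

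The method cannot test the hypothesis on $\eta$ in Lemma 3.2(ii). It therefore checks each failure with a fresh pattern, and it reduces $\Delta$ if the check finds a large decrease.

> **Inner method.** The data are a point $x\in B$, a function $w\ge1$, and a tolerance $0<\omega\le\min(1,\min_j(u_j-\ell_j))$. Put $\theta=n^{-5/2}$ and $\Delta=\theta\omega$.
>
> a) Set $(z,M)=(x,\Delta I)$.
>
> b) Set $\delta=\omega\Delta\,w(x)$. Explore from $x$ with the pattern $(z,M)$, obtaining $x^+$ and $(\hat z,\hat M)$.
>
> c) If $F(x^+)<F(x)-\delta$, the iteration is *successful*. Set $(z,M)=(2\hat z-x,2\hat M)$, then set $x=x^+$, and go to b).
>
> d) Otherwise explore from $x$ with the pattern $(x,\Delta I)$, obtaining $x^{++}$. If $F(x^{++})\ge F(x)-4\delta$, stop and return $x$. If not, halve $\Delta$ and go to a).

Lemma 3.2(i) applies to the exploration in d), whatever happened before it. So if the method stops at $(x,\Delta)$ and $F$ is $\eta$-convex there, then

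$$
D(x,\Delta)\le9\omega\Delta\,w(x)+48n^2\Delta\eta.\tag{3.8}
$$

**PROPOSITION 3.3.** *Let $\rho$ be a nondecreasing function such that, at every pair $(x,\Delta)$ visited, $F$ is $\eta$-convex with $48n^2\eta=\rho(\Delta)w(x)$. Suppose that $\rho(\Delta_*)\le\omega$ for some $\Delta_*\in(0,\theta\omega]$, and that the total decrease of $F$ along the iterates is at most $G$. Then the inner method stops after*

$$
O\!\left(n^6\log^2(2n)\,\frac{1+G}{\omega\Delta_*}\right)
$$

*evaluations. The implied constant is absolute.*

*Proof.* Call the iterations with a given radius a *stage*. In a stage with $\Delta\le\Delta_*$ we always have $48n^2\Delta\eta\le\delta$. By induction and Lemma 3.2(ii), $S(x,\Delta)\subset E(z,M)$ each time b) is entered. At an unsuccessful iteration of this stage, Lemma 3.2(i) gives $D(x,\Delta)\le4\delta$, so the method stops in d).

Every radius used therefore exceeds $\Delta_*/2$. There are at most $\log_2(4/\Delta_*)$ stages and at most $2G/(\omega\Delta_*)$ successful iterations. In particular, the method stops.

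Consider any stage, with radius $\Delta$ and $s$ successes, and follow the pattern carried through b) and c). Its outer ellipsoid starts with volume at most $(8n\Delta)^n$. Each success multiplies the volume by $2^n$. Each fitting cut reduces it as in (3.4) and is made only when the volume is at least $\Delta^{2n}$. The number of these fitting cuts is consequently at most

$$
1+32n^2\bigl(\log(8n/\Delta)+s\log2\bigr).
$$

The same bound with $s=0$ covers the fitting in d). The searching parts add $(s+2)n_c$ cuts.

Summing over the stages gives

$$
O\!\left(n^2\log(2n)\left[\frac G{\omega\Delta_*}+\log^2\frac4{\Delta_*}\right]\right)
$$

cuts. Since $\log^2(4/\Delta_*)=O(1/\Delta_*)$, the result follows from Lemma 3.1. The tests for fit cost at most $2n$ evaluations each and do not affect the bound. □

## 4. The direct search augmented Lagrangian method

A superscript $(k)$ on $\Phi$, $\bar\lambda$, $w$, or $V$ means that the function is formed with $\lambda^{(k)}$ and $\mu^{(k)}$.

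**Step 0 [Initialization].** Choose $x^{(-1)}\in B$, $\Lambda\ge0$, and $\lambda^{(0)}\in Y_\Lambda=\{\lambda\in Y\mid\|\lambda\|_1\le\Lambda\}$. Choose $0<\omega^{(0)}\le\min(1,\min_j(u_j-\ell_j))$. Set $\mu^{(0)}=\omega^{(0)}$ and $k=0$.

**Step 1 [Inner iteration].** Let $x^{(k,0)}$ have the least value of $\Phi^{(k)}$ among $x^{(-1)},\dots,x^{(k-1)}$. Run the inner method from $x^{(k,0)}$ with $F=\Phi^{(k)}$, $w=w^{(k)}$, and $\omega=\omega^{(k)}$. Call the result $x^{(k)}$.

**Step 2 [Multipliers and tolerance].** Let $\lambda^{(k+1)}$ be the projection of $\bar\lambda^{(k)}(x^{(k)})$ onto $Y_\Lambda$. Set $\omega^{(k+1)}=\omega^{(k)}/2$.

**Step 3 [Penalty parameter].** If $V^{(k)}(x^{(k)})\le\omega^{(k)}$, set $\mu^{(k+1)}=\mu^{(k)}$. Otherwise set $\mu^{(k+1)}=\omega^{(k+1)}$. Replace $k$ by $k+1$ and return to Step 1.

The projection in Step 2 is the safeguard of Andreani, Birgin, Martínez, and Schuverdt [1]. We do not assume that $Y_\Lambda$ contains a true multiplier.

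The sequence $\mu^{(k)}$ is nonincreasing, and $\omega^{(k)}\le\mu^{(k)}\le1$. Moreover, Step 3 ensures that

$$
\mu^{(k)}\to0\qquad\text{or}\qquad V^{(k)}(x^{(k)})\le\omega^{(k)}\ \text{ for all large }k.\tag{4.1}
$$

## 5. Convergence analysis

We write $c_0=f$, $\partial$ for the Clarke subdifferential, and $N_B(y)$ for the normal cone of $B$ at $y$. We use the following facts about locally Lipschitz functions [8, Chapter 2]. The map $\partial h$ is locally bounded and has a closed graph. A bound on $\partial h$ over a convex set is a Lipschitz constant there. One has $\partial(-h)=-\partial h$ and $\partial(h_1+h_2)\subset\partial h_1+\partial h_2$, and $\partial(\chi\circ h)\subset\chi'(h)\,\partial h$ for a scalar $C^1$ function $\chi$. Finally, a local minimizer $y$ of $h$ over $B$ satisfies $0\in\partial h(y)+N_B(y)$. In particular,

$$
\partial\Phi(y)\subset\partial f(y)+\sum_{i=1}^m\bar\lambda_i(y)\,\partial c_i(y).\tag{5.1}
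$$

A feasible point $x^*$ is a *KKT point* with multiplier $\lambda^*\in Y$ if $\lambda_i^*c_i(x^*)=0$ for $i=1,\dots,m$ and

$$
0\in\partial f(x^*)+\sum_{i=1}^m\lambda_i^*\,\partial c_i(x^*)+N_B(x^*).
$$

Our assumptions are as follows.

**A1.** *The functions $c_0,\dots,c_m$ are locally Lipschitz on an open set containing $B$. For each compact $\Omega\subset B$ there is a nondecreasing function $\varphi\ge0$, with $\varphi(t)\to0$ as $t\downarrow0$, such that*

$$
h(y')\ge h(y)+\xi^T(y'-y)-\varphi(\|y'-y\|)\,\|y'-y\|
$$

*for all $y,y'\in\Omega$ and $\xi\in\partial h(y)$, whenever $h$ is one of $c_0,\dots,c_m$ or $h=-c_i$ with $i\in\mathcal E$.*

**A2.** *Each level set $\{y\in B\mid\Phi^{(k)}(y)\le\Phi^{(k)}(x^{(k,0)})\}$ is compact.*

The inequality in (A1) holds for lower-$C^1$ functions [10, 28]. It is immediate for $C^1$ functions, convex functions, maxima of finitely many $C^1$ functions, and sums of these. Assumption (A2) is hypothesis (PS1) of [21], and it is automatic when $B$ is bounded.

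For a compact convex set $\Omega\subset B$, take $\varphi$ from (A1) and define

$$
L=1+\sum_{i=0}^m\max\{\|\xi\|\mid\xi\in\partial c_i(y),\ y\in\Omega\},\qquad
\rho(\Delta)=144n^2L\bigl(\varphi(4\sqrt n\Delta)+L\Delta\bigr).
$$

For $y,y'\in\Omega$ we then have

$$
\|\bar\lambda(y')-\bar\lambda(y)\|_1\le L\|y'-y\|/\mu,\qquad |V(y')-V(y)|\le L\|y'-y\|.\tag{5.2}
$$

### 5.1. The relationship between the stopping test and stationarity

The penalty term adds much curvature to $\Phi$, but the departure of $\Phi$ from convexity is controlled by $w$. This is the reason for the factor $w(x)$ in the threshold $\delta$.

**LEMMA 5.1.** *Assume (A1). If $T(x,2\Delta)\subset\Omega$ and $\sqrt n\Delta\le\mu$, then $\Phi$ is $\eta$-convex at $(x,\Delta)$ with $48n^2\eta=\rho(\Delta)w(x)$. Moreover, if $y,y'\in T(x,2\Delta)$, $\xi_i\in\partial c_i(y)$, and $g=\xi_0+\sum_{i=1}^m\bar\lambda_i(y)\xi_i$, then*

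$$
\Phi(y')\ge\Phi(y)+g^T(y'-y)-\eta\|y'-y\|+\frac\mu2\|\bar\lambda(y')-\bar\lambda(y)\|^2.\tag{5.3}
$$

*Proof.* For $a,b\in\mathbb R^m$ we have $a_+^Ta=\|a_+\|^2$ and $a_+^T(b-b_+)\le0$. Therefore

$$
\tfrac12\|b_+\|^2\ge\tfrac12\|a_+\|^2+a_+^T(b-a)+\tfrac12\|b_+-a_+\|^2.
$$

Taking $a=\lambda+c(y)/\mu$ and $b=\lambda+c(y')/\mu$ gives

$$
\Phi(y')-\Phi(y)\ge f(y')-f(y)+\bar\lambda(y)^T(c(y')-c(y))+\frac\mu2\|\bar\lambda(y')-\bar\lambda(y)\|^2.
$$

Apply (A1) to each term, using $-c_i$ when $\bar\lambda_i(y)<0$. This gives (5.3) with $w(y)\varphi(4\sqrt n\Delta)$ in place of $\eta$.

By (5.2), $w(y)\le w(x)+2L\le3Lw(x)$. Since $\eta=3Lw(x)(\varphi(4\sqrt n\Delta)+L\Delta)$, we obtain (5.3), and hence (3.1). Finally, by (5.1) the subgradients of $\Phi$ on $T(x,\Delta)$ have norm at most $3L^2w(x)\le\eta/\Delta$. □

The algorithm is therefore well defined under (A1) and (A2). Indeed, for fixed $k$, take $\Omega$ to contain $T(x,2)$ for every $x$ in the level set of (A2). We have $\sqrt n\Delta\le\omega^{(k)}\le\mu^{(k)}$ throughout Step 1, and $\rho(\Delta)\to0$ as $\Delta\downarrow0$. Proposition 3.3 shows that Step 1 is finite.

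The next result takes the place of [21, Proposition 5.1]. Its proof uses the perturbation argument behind Ekeland's principle [14].

**PROPOSITION 5.2.** *Assume (A1) and (A2). Fix $k$ and omit the superscripts, so that $x=x^{(k)}$. Suppose that $T(x,2)\subset\Omega$, and put $\psi=9\omega+\rho(\theta\omega)$. Then there is a point $y\in B$ with $\|y-x\|\le\omega$, and there are $\xi_i\in\partial c_i(y)$ and $\zeta\in N_B(y)$, such that $\nu=\bar\lambda(y)$ satisfies*

$$
\Bigl\|\xi_0+\sum_{i=1}^m\nu_i\xi_i+\zeta\Bigr\|\le2\psi\,w(x),\tag{5.4}
$$

$$
\|\nu-\bar\lambda(x)\|^2\le6\psi\,w(x)\,\omega/\mu.\tag{5.5}
$$

*Proof.* Let $\Delta\le\theta\omega$ be the final radius. By (3.8) and Lemma 5.1,

$$
D(x,\Delta)\le\psi\,w(x)\Delta.\tag{5.6}
$$

Let $y$ minimize $\Phi(\cdot)+2\psi w(x)\|\cdot-x\|$ over $T(x,\Delta)$. Comparison with $x$ and (5.6) give $\|y-x\|\le\Delta/2$. Thus $y$ is a local minimizer of this function over $B$, and (5.4) follows from (5.1).

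Put $g=\xi_0+\sum\nu_i\xi_i$. Since $\zeta^T(x-y)\le0$, (5.4) gives $g^T(x-y)\ge-\psi w(x)\Delta$. Also $\eta\le\psi w(x)$. Taking $y'=x$ in (5.3) and using (5.6), we find

$$
\frac\mu2\|\bar\lambda(x)-\nu\|^2\le3\psi\,w(x)\Delta,
$$

which implies (5.5). □

### 5.2. Convergence results

We say that the constraints are *$\kappa$-regular at $y\in B$* if

$$
\|c(y)_+\|_1\le\kappa\,\Bigl\|\sum_{i=1}^m(c(y)_+)_i\,\xi_i+\zeta\Bigr\|
\qquad\text{for all }\xi_i\in\partial c_i(y),\ \zeta\in N_B(y).\tag{5.7}
$$

A point $x^*\in B$ is *regular* if (5.7) holds, with a single $\kappa$, at all $y\in B$ in a neighborhood of $x^*$. This is a nonsmooth form of the Polyak–Łojasiewicz inequality in [3], and part (a) below extends an implication proved there.

**LEMMA 5.3.** *Under (A1), a point $x^*\in B$ is regular in each of the following cases.*

(a) *It is feasible and satisfies a local error bound: for some $\kappa_0$, the distance from $y$ to the feasible set is at most $\kappa_0\|c(y)_+\|$ for all $y\in B$ near $x^*$.*

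(b) *It is not stationary for the constraint violation, that is,*

$$
0\notin\sum_{i=1}^m(c(x^*)_+)_i\,\partial c_i(x^*)+N_B(x^*).
$$

(c) *The function $c$ is $C^1$ and (RC) holds.*

*Proof.* (a) Let $y$ be near $x^*$ with $b=c(y)_+\ne0$, and let $\hat y$ be a nearest feasible point. Put $t=\|\hat y-y\|$ and $r=\|\sum b_i\xi_i+\zeta\|$. We have $b^Tc(y)=\|b\|^2$, $b^Tc(\hat y)\le0$, and $\zeta^T(\hat y-y)\le0$. Thus (A1) gives

$$
\|b\|^2\le(r+\|b\|_1\varphi(t))\,t\le\kappa_0\,(r+\|b\|_1\varphi(t))\,\|b\|.
$$

Hence $\|b\|_1\le\sqrt m\,\kappa_0(r+\|b\|_1\varphi(t))$. Since $t\le\|y-x^*\|$, inequality (5.7) holds near $x^*$ with $\kappa=2\sqrt m\,\kappa_0$.

(b) If $x^*$ is not regular, there are points $y\to x^*$ and choices of $\xi_i$ and $\zeta$ for which the norm on the right of (5.7) tends to zero. The $\xi_i$ are bounded, and hence so are the $\zeta$. A convergent subsequence shows that $x^*$ is stationary for the violation.

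(c) For $y$ near $x^*$, the components of $\zeta$ indexed by $J$ vanish. The $m$th singular value of the corresponding columns of the Jacobian also stays bounded away from zero. This gives (5.7). □

We can now prove the main theorem. From here on, $\bar\lambda^{(k)}$ without an argument means $\bar\lambda^{(k)}(x^{(k)})$.

**THEOREM 5.4.** *Assume (A1) and (A2). Let $x^{(k)}\to x^*$ along an infinite index set $K$, and suppose that $x^*$ is regular. Then the following hold.*

(i) *The point $x^*$ is feasible.*

(ii) *The sequence $\{\bar\lambda^{(k)}\}_{k\in K}$ is bounded, $x^*$ is a KKT point, and every accumulation point of this sequence is a multiplier for $x^*$.*

*In particular, every feasible limit point that satisfies a local error bound is a KKT point, and every infeasible limit point is stationary for the constraint violation.*

*If $\mathcal I=\emptyset$, $f$ and $c$ are $C^2$, and (RC) holds, then $x^*$ is automatically regular, its multiplier $\lambda^*$ is unique, and the following also hold.*

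(iii) *Put $\tilde\omega^{(k)}=\omega^{(k)}/\sqrt{\mu^{(k)}}\le\sqrt{\omega^{(k)}}$. There are constants $a_1,a_2$ such that, for all large $k\in K$,*

$$
\begin{aligned}
\|\bar\lambda^{(k)}-\lambda^*\|&\le a_1\tilde\omega^{(k)}+a_2\|x^{(k)}-x^*\|,\\
\|c(x^{(k)})\|&\le\mu^{(k)}\bigl(a_1\tilde\omega^{(k)}+\|\lambda^{(k)}-\lambda^*\|+a_2\|x^{(k)}-x^*\|\bigr).
\end{aligned}
$$

(iv) *Along $K$, the gradients $\nabla\Phi^{(k)}(x^{(k)})$ tend to $\nabla f(x^*)+\sum_i\lambda_i^*\nabla c_i(x^*)$.*

*Proof.* Take $\Omega=T(x^*,3)$. For large $k\in K$, Proposition 5.2 supplies $y^{(k)}$, $\nu^{(k)}$, $\xi_i^{(k)}$, and $\zeta^{(k)}$. We have $y^{(k)}\to x^*$ and $\psi^{(k)}\to0$.

We first bound the multipliers, omitting the superscripts. Suppose that (5.7) holds at $y$, and put $b=c(y)_+/\mu$. By (2.3), $\|\nu-b\|_1\le\Lambda$. Apply (5.7) with the normal vector $\mu\zeta$, and then use (5.4), to obtain

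$$
\|b\|_1\le\kappa\Bigl\|\sum_{i=1}^m b_i\xi_i+\zeta\Bigr\|\le\kappa\bigl(2\psi w(x)+L+L\Lambda\bigr).
$$

By (5.2), $w(x)\le w(y)+L\le1+\Lambda+L+\|b\|_1$. Consequently,

$$
w(x)\le W_\kappa:=2(2+\kappa)L(1+\Lambda)\qquad\text{if (5.7) holds at }y\text{ and }4\kappa\psi\le1.\tag{5.8}
$$

Both conditions hold for all large $k\in K$, so $\{\bar\lambda^{(k)}\}_{k\in K}$ is bounded.

It follows that $V^{(k)}(x^{(k)})\le\mu^{(k)}(W_\kappa+\Lambda)$ for these $k$. In either alternative of (4.1), $V^{(k)}(x^{(k)})\to0$ along $K$. By (2.2), $x^*$ is feasible and $\bar\lambda_i^{(k)}c_i(x^{(k)})\to0$ for each $i$.

Let $\bar\lambda^{(k)}\to\lambda^*$ along a subsequence of $K$. Then $\lambda^*\in Y$ and complementarity holds. By (5.5) and $\omega^{(k)}\le\mu^{(k)}$, we also have $\nu^{(k)}\to\lambda^*$. The $\xi_i^{(k)}$ are bounded, and by (5.4) so are the $\zeta^{(k)}$. Pass to a further subsequence on which they converge. The graphs of $\partial c_i$ and $N_B$ are closed, so the limit of (5.4) is the KKT inclusion. This proves (i) and (ii). The statement following them comes from Lemma 5.3(a) and (b).

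Now assume the additional hypotheses. Regularity follows from Lemma 5.3(c). Let $A_J$ denote the columns of the Jacobian indexed by $J$. Every multiplier solves $\nabla_Jf(x^*)+A_J(x^*)^T\lambda^*=0$, so it is unique, and $\bar\lambda^{(k)}\to\lambda^*$ along $K$.

We may take $\varphi$ linear, so $\psi^{(k)}=O(\omega^{(k)})$. For large $k\in K$ we have $\zeta_J^{(k)}=0$. Then (5.4) and the Lipschitz continuity of the gradients give

$$
\|A_J(x^*)^T(\nu^{(k)}-\lambda^*)\|=O\bigl(\omega^{(k)}+\|x^{(k)}-x^*\|\bigr).
$$

By (RC), the same estimate holds for $\|\nu^{(k)}-\lambda^*\|$. By (5.5), $\|\nu^{(k)}-\bar\lambda^{(k)}\|=O(\tilde\omega^{(k)})$, and $\omega^{(k)}\le\tilde\omega^{(k)}$. This proves the first inequality of (iii). The second follows from $c(x^{(k)})=\mu^{(k)}(\bar\lambda^{(k)}-\lambda^{(k)})$. Part (iv) follows from $\nabla\Phi=\nabla f+\sum_i\bar\lambda_i\nabla c_i$. □

## 6. Application to weakly convex problems

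To count evaluations we need a rate for the function $\varphi$.

**A3.** *There is a compact convex set $\Omega\subset B$ that contains $T(x,2)$ for every inner iterate $x$, and on $\Omega$ one may take $\varphi(t)=\sigma t$.*

If $B$ is bounded, the first requirement holds with $\Omega=B$. The second holds if the equality constraints have Lipschitz gradients and the other functions are weakly convex near $\Omega$, that is, become convex when a multiple of $\|\cdot\|^2$ is added.

Put $H=144L(4\sigma+L)$. Under (A3),

$$
\rho(\Delta)\le H\Delta/\theta,\qquad\psi^{(k)}\le(9+H)\,\omega^{(k)}\le2H\omega^{(k)}.\tag{6.1}
$$

We call $y\in B$ an *$\epsilon$-KKT point* if, for some $\nu\in Y$,

$$
\operatorname{dist}\Bigl(0,\ \partial f(y)+\sum_{i=1}^m\nu_i\partial c_i(y)+N_B(y)\Bigr)\le\epsilon,\qquad
\|c(y)_+\|\le\epsilon,\qquad\sum_{i=1}^m|\nu_ic_i(y)|\le\epsilon.
$$

Subgradients need not be small near a kink. As is usual for nonsmooth problems [25], we therefore ask for an iterate close to such a point.

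**THEOREM 6.1.** *Assume (A1)–(A3), and suppose that the constraints are $\kappa$-regular at every point of $\Omega$. For every $\epsilon\in(0,1]$, the algorithm produces an outer iterate within distance $\epsilon$ of an $\epsilon$-KKT point after at most*

$$
C\,n^9\epsilon^{-2}
$$

*evaluations. Here $C$ is a polynomial, with absolute coefficients, in $L$, $\sigma$, $\kappa$, $\Lambda$, $1/\omega^{(0)}$, and $R=\max_\Omega(|f|+\|c_+\|_1)$.*

*If the uniform regularity hypothesis is replaced by the regularity of every limit point of $\{x^{(k)}\}$, the bound holds with a constant $C$ that depends on the run but not on $\epsilon$.*

*Proof.* We first find a number $W$ such that

$$
w^{(0)}(x^{(-1)})\le W,\qquad\Lambda+w^{(k)}(x^{(k)})\le W\quad\text{for all }k\ge0.\tag{6.2}
$$

Assume uniform regularity. If $8\kappa H\omega^{(k)}\le1$, then (5.8) and (6.1) give $w^{(k)}(x^{(k)})\le W_\kappa$. Otherwise $1/\mu^{(k)}<8\kappa H$, and (2.3) gives $w^{(k)}(x^{(k)})\le1+\Lambda+8\kappa HR$. Similarly, $w^{(0)}(x^{(-1)})\le1+\Lambda+R/\omega^{(0)}$. Thus we may take

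$$
W=W_\kappa+1+2\Lambda+(8\kappa H+1/\omega^{(0)})R.
$$

Under the alternative hypothesis, a finite $W$ exists by compactness and Theorem 5.4(ii). The rest of the proof uses regularity only through (6.2).

Call an index $k$ *good* if $V^{(k)}(x^{(k)})\le W\omega^{(k)}$. By (6.2), $V^{(k)}(x^{(k)})\le W\mu^{(k)}$, so $k$ is good whenever $\mu^{(k)}=\omega^{(k)}$. In particular, $0$ is good. If $k$ is not good, the test in Step 3 fails, and so $k+1$ is good.

Let $k$ be good, and take $y$ and $\nu$ from Proposition 5.2. By (5.2),

$$
V^{(k)}(y)\le(W+L)\,\omega^{(k)},\qquad\|\nu\|_1\le W+L.
$$

Together with (2.2), (5.4), and (6.1), this shows that $y$ is a $C_1\omega^{(k)}$-KKT point, where $C_1=4HW+(W+L)^2$. Also $\|y-x^{(k)}\|\le\omega^{(k)}$.

Let $k_\epsilon$ be the first index with $C_1\omega^{(k)}\le\epsilon$. One of $k_\epsilon$ and $k_\epsilon+1$ is good, so it suffices to count the evaluations through iteration $k_\epsilon+1$. Note that

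$$
1/\omega^{(k_\epsilon+1)}\le\max\bigl(2/\omega^{(0)},\,4C_1/\epsilon\bigr).\tag{6.3}
$$

We next bound the decrease in each subproblem. For $k\ge1$ there is a good index $k'\ge0$ in $\{k-1,k-2\}$. By (2.2),

$$
\|c(x^{(k')})_+\|\le4W\omega^{(k)}\le4W\mu^{(k)}.
$$

Hence $\|\bar\lambda^{(k)}(x^{(k')})\|\le5W$ by (2.3). The choice of $x^{(k,0)}$ and (2.1) now give

$$
\Phi^{(k)}(x^{(k,0)})-\Phi^{(k)}(x^{(k)})\le\Phi^{(k)}(x^{(k')})-\Phi^{(k)}(x^{(k)})\le G:=2R+13W^2.
$$

The same bound $G$ holds for $k=0$ by (6.2).

By Lemma 5.1 and (6.1), Proposition 3.3 applies with $\Delta_*=\theta\omega^{(k)}/H$. Iteration $k$ therefore uses

$$
O\bigl(n^{17/2}\log^2(2n)\,H(1+G)\,(\omega^{(k)})^{-2}\bigr)
$$

evaluations. These bounds form a geometric series with ratio $4$. Sum them through $k_\epsilon+1$, and use (6.3) and $\log^2(2n)=O(\sqrt n)$. □

Weak convexity also yields a conclusion with no constraint qualification. For smooth problems it is the approximate KKT condition of Andreani, Haeser, and Martínez [2].

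**PROPOSITION 6.2.** *Assume (A1)–(A3), and let $x^{(k)}\to x^*$ along $K$, with $x^*$ feasible. Then there are $y^{(k)}\in B$ and $\nu^{(k)}\in Y$ such that, along $K$, $y^{(k)}\to x^*$ and*

$$
\operatorname{dist}\Bigl(0,\ \partial f(y^{(k)})+\sum_{i=1}^m\nu_i^{(k)}\partial c_i(y^{(k)})+N_B(y^{(k)})\Bigr)\to0.
$$

*Moreover, $\nu_i^{(k)}=0$ for all large $k\in K$ whenever $i\in\mathcal I$ and $c_i(x^*)<0$.*

*Proof.* Take $y^{(k)}$ and $\nu^{(k)}$ from Proposition 5.2. By (5.4), (6.1), (2.3), and $\omega^{(k)}\le\mu^{(k)}$, the distance is at most

$$
4H\bigl((1+\Lambda)\,\omega^{(k)}+\|c(x^{(k)})_+\|_1\bigr),
$$

which tends to zero along $K$.

Suppose that $c_i(x^*)<0$. If $\mu^{(k)}\to0$, then $\lambda_i^{(k)}+c_i(y^{(k)})/\mu^{(k)}<0$ for large $k\in K$, so $\nu_i^{(k)}=0$. Otherwise (4.1) and (5.2) give $V^{(k)}(y^{(k)})\to0$, and (2.2) gives the same conclusion. □

## 7. Conclusion

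With a fitted pattern, a sufficient decrease test, and safeguarded multipliers, the convergence theorem of Lewis and Torczon extends to lower-$C^1$ problems under a local error bound. For weakly convex problems with bounded iterates and uniformly regular constraints, neither nonsmoothness nor the penalty term raises the power of $\epsilon$ above that of smooth unconstrained direct search.

These results concern the modified algorithm, whose iterates do not lie on a lattice. We have not proved analogues of the results in [21] on a penalty parameter bounded away from zero or on local linear convergence. The factor $n^9$ is large, we do not claim that either exponent is optimal, and we have made no numerical tests. A cheaper poll cut with the properties in Lemma 3.1 would lower the power of $n$ without changing the rest of the analysis.
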